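# Optimal Empirical Bernstein Stopping for Classes of Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single bounded mean there are stopping rules that, on every distribution, take at most a constant times as many samples as any other rule with the same guarantee. We determine how much of this optimality survives when a whole class of functions is estimated or raced. For any class of dimension $d$ (the VC dimension, in classification), we give two simple rules based on the empirical Bernstein bound. On every distribution, and up to an additive term of order $(d\log\frac1\epsilon+\log\frac1\delta)/\epsilon$, they are within a factor $O(\sqrt d)$ of the best rule for that distribution in estimation, and within $O(\sqrt d+\log\log\frac1\epsilon)$ in racing. At fixed confidence, both factors are optimal for every class of classifiers. In particular, such a class can be estimated within a constant factor of optimal exactly when its VC dimension is finite. The main step shows that the fluctuations of an empirical process can be imitated by changes of the distribution that no test detects.

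## 1. Introduction

A stopping rule is useful because it can exploit an easy distribution without being told that the distribution is easy. The strongest guarantee of this kind compares the rule, on each distribution $P$, with every other correct rule, including one designed for $P$. The $\mathcal{AA}$ algorithm of Dagum et al. (2000) meets this standard for one nonnegative mean, and Mnih et al. (2008) used empirical Bernstein bounds to come close to it for one signed mean.

Learning algorithms rarely need just one mean. A booster needs the edges of all weak hypotheses, and model selection compares all the candidates. The usual remedy is a union bound or a uniform deviation bound. Such bounds say when sample averages are accurate. They leave open whether some other procedure could have stopped much earlier.

We answer this question for both classes of problems distinguished by Mnih et al. In the first, all means in a class must be measured to absolute accuracy $\epsilon$. In the second, an option within $\epsilon$ of the best must be found, which includes proper agnostic learning. Standard arguments give rules within a factor $O(d\log\frac1\epsilon)$ of optimal on each distribution. We show that, apart from an additive range term, the right factors are $\sqrt d$ and $\sqrt d+\log\log\frac1\epsilon$.

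Section 2 compares deviation bounds with lower bounds for tests and contains the main argument. Section 3 applies it to stopping rules and Section 4 to racing. Section 5 describes what remains open.

## 2. Deviation Bounds vs. Detection Bounds

Let $\mathcal F$ be a countable class of measurable functions with values in $[0,1]$. The pseudo-dimension of a class is the VC dimension of its subgraphs. We let $d\ge1$ be the pseudo-dimension of $\{f+a:f\in\mathcal F,\ a\in\mathbb R\}$. If $\mathcal F$ is $\{0,1\}$-valued with VC dimension $v$, Sauer's lemma gives $v\le d\le C(v+1)$. Here and below, $C$ and $c$ are positive universal constants that may change from line to line. We assume $\epsilon\le1/2$ and $\delta\le1/10$, and write

$$H=d\log(2/\epsilon),\qquad L=\log(3/\delta).$$

The data are i.i.d. from $P$. For a function $g$, let $Pg$ be its mean, and let $P_ng$ and $\overline\sigma_n(g)$ be its empirical mean and standard deviation on $n$ samples. If $g$ is fixed and $|g|\le1$, the empirical Bernstein bound (Audibert et al., 2007) gives, with probability at least $1-3e^{-x}$,

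$$|P_ng-Pg|\le c_n(g,x):=\overline\sigma_n(g)\sqrt{2x/n}+6x/n.\tag{1}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $|Y|_p=(\mathbb E|Y|^p)^{1/p}$ for a random variable $Y$. For a finite $\mathcal T\subset L_2(P)$, $\gamma_2(\mathcal T)$ is Talagrand's chaining functional. It has the same order as the expected maximum of the Gaussian process on $\mathcal T$ with covariance $\langle g,g'\rangle$. We use the following published results.

**(F1)** Let a class have pseudo-dimension at most $d$ and envelope $U$. For every distribution $Q$ and $0<r<1$, it is covered by $(C/r)^{2d}$ balls of radius $r\|U\|_{L_2(Q)}$ in $L_2(Q)$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).

**(F2)** If $\mathcal T\ni0$ is a finite set of centered functions bounded by 2, then $\mathbb E\max_{\mathcal T}|P_ng|\le C(\gamma_2(\mathcal T)/\sqrt n+\log|\mathcal T|/n)$ (Bernstein's inequality with Talagrand, 2014, Theorem 2.2.23).

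**(F3)** Let $Z=\sup|P_ng-Pg|$ over a countable class bounded by 4, with variances at most $s^2$. With probability at least $1-e^{-x}$, $Z\le2\mathbb EZ+C(s\sqrt{x/n}+x/n)$ (Bousquet, 2002). If $s^2=\epsilon$ and the $L_2(Q)$ covering numbers at radius $r$ are at most $(C/r)^{Cd}$ for all $Q$, then $\mathbb EZ\le C(\sqrt{\epsilon H/n}+H/n)$ (Giné & Guillou, 2001, Proposition 2.1).

**(F4)** Call $g_1,\dots,g_m\in\mathcal T$ a *$(j,a)$-packing* if $m=2^{2^{j+1}}$, their mutual distances are at least $a>0$, and they lie within $8a$ of some $g_0\in\mathcal T$. Let $\Phi_0\ge\Phi_1\ge\dots\ge0$ be nondecreasing set functions on $\mathcal T$. Suppose that for every such packing, and all nonempty sets $A_l\subset\mathcal T$ contained in the balls of radius $a/8$ around the $g_l$,

$$\Phi_j\Big(\bigcup_lA_l\Big)\ge c\,a2^{j/2}+\min_l\Phi_{j+1}(A_l).$$

Then $\gamma_2(\mathcal T)\le C(\Phi_0(\mathcal T)+\operatorname{diam}\mathcal T)$ (Talagrand, 2014, Theorem 2.3.16).

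From now on, $\mathcal G$ is a nonempty subset of $\mathcal F$, or of $\mathcal F-f_0$ for some $f_0\in\mathcal F$. The centered functions $\bar g=g-Pg$, $g\in\mathcal G$, are bounded by 2 and have pseudo-dimension at most $d$. Let $\mathcal T(\mathcal G)$ be a maximal $\sqrt\epsilon$-separated subset of $\{\bar g:g\in\mathcal G\}\cup\{0\}$ that contains $0$. By (F1), $\log|\mathcal T(\mathcal G)|\le CH$. Put

$$\gamma=\gamma_2(\mathcal T(\mathcal G)),\qquad\sigma=\sup_{g\in\mathcal G}\|\bar g\|,\qquad b(n,x)=\frac{\gamma+\sigma\sqrt x+\sqrt{\epsilon H}}{\sqrt n}+\frac{H+x}{n}.$$

**Lemma 1** (Deviation bound)**.** *For $x\ge1$, with probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies*

$$|P_ng-Pg|+c_n(g,x)\le Cb(n,x),\qquad\overline\sigma_n^2(g)\le\sigma^2+Cb(n,x).$$

*For $\tau\ge\epsilon$, the first bound is at most $\tau/32$ as soon as*

$$n\ge C\Big(\frac{\gamma^2+\sigma^2x}{\tau^2}+\frac{H+x}{\epsilon}\Big).\tag{2}$$

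*Proof.* Write $\bar g$ as a point of $\mathcal T(\mathcal G)$ plus a remainder of norm at most $\sqrt\epsilon$. Then (F1)–(F3) give $\mathbb E\sup|P_n\bar g|\le Cb$. Symmetrization and the contraction principle give the same bound for $\mathbb E\sup|P_n\bar g^2-P\bar g^2|$, and $\bar g^2$ has variance at most $4\sigma^2$. By (F3), both suprema are at most $Cb$ with probability at least $1-e^{-x}$. On this event $\overline\sigma_n^2(g)\le P_n\bar g^2\le\sigma^2+Cb$. Since $\sqrt{bx/n}\le b$, also $c_n(g,x)\le Cb$. ∎

The usual lower bound compares $P$ with one nearby distribution and accounts only for the term $\sigma^2x/\tau^2$ in (2). The ratio $\gamma^2/\sigma^2$ can be as large as $H$. It is unbounded even in constant dimension: for a histogram with $M\le1/\epsilon$ equally likely cells, it has order $\log M$. Our main technical result accounts for the other term.

**Theorem 1** (Detection bound)**.** *Let $\tau\ge\epsilon$. Suppose that a test using $m$ samples accepts $P$ with probability at least $0.8$. Suppose also that it accepts with probability at most $0.2$ under every distribution $Q\le2P$ for which some $g\in\mathcal G$ has $Qg-Pg\ge5\tau$. Then*

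$$\gamma^2/\tau^2\le C\big(\sqrt d\,m+H/\epsilon\big).$$

Thus no test improves on checking the sample averages by more than a factor $\sqrt d$, apart from the range term. Addario-Berry et al. (2010) studied the corresponding question for combinatorial classes in Gaussian noise. As they do, we use the second moment method (Ingster & Suslina, 2003). The difficulty is to construct the random alternative for an arbitrary class and an arbitrary $P$.

### 2.1. Hiding a Change at One Scale

Let $\mathcal T\ni0$ be a finite $\rho$-separated set of at least two centered functions, bounded by 2 and of pseudo-dimension at most $d$. Let $\mathcal H$ be its span in $L_2(P)$, and put $\eta_j=\exp(-2^j/(24d))$. Call a random element $\theta$ of $\mathcal H$ *$j$-admissible* if

- **(A1)** $|\langle\theta,v\rangle|_p\le2\sqrt p\,\|v\|$ for all $v\in\mathcal H$ and $p\ge2$;
- **(A2)** $\|\theta\|\le2^{j/2}$ and $\|\theta\|_\infty\le2^{j/2+1}/\rho$;
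- **(A3)** $\|\mathbb E\,\theta\otimes\theta\|_{\rm HS}\le C_12^{j/2}\eta_j$, where HS denotes the Hilbert–Schmidt norm.

The universal constant $C_1$ is fixed in the next proof. Mixtures of $j$-admissible laws are $j$-admissible.

**Lemma 2.** *Let $g_1,\dots,g_m$ be a $(j,a)$-packing and let $t=2^{j/2}/(32a)$. There is an exchangeable random pair of indices $(l,l')$ with $\mathbb P[l\ne l']\ge1/2$ such that $\theta=t(g_l-g_{l'})$ is $j$-admissible.*

*Proof.* Put $R=2^{j/2}$ and $u_l=t(g_l-g_0)$, so that $\|u_l\|\le R/4$. The packing has diameter at most $16a$, hence $a\ge\rho/16$. Therefore (A2) holds for any pair of indices.

*Step 1: pairs satisfying (A1).* Fix $S\subset\{1,\dots,m\}$ with $|S|\ge\max(4,\sqrt m)$. Draw $l$ uniformly from $S$, and let $Y=u_l+Z$ with $Z$ an independent standard Gaussian vector in $\mathcal H$. Given $Y$, draw $l'$ independently from the conditional law of $l$. Then $(l,l',Y)$ and $(l',l,Y)$ have the same law. In particular, $Z'=Y-u_{l'}$ is standard Gaussian, and

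$$\theta_S:=u_l-u_{l'}=Z'-Z.$$

This proves (A1). Guo et al. (2011) bound estimation errors by the noise in the same way.

Let $q=\mathbb P[l=l']$, and write $\mathrm{kl}$ for the binary relative entropy. Data processing gives

$$\mathrm{kl}(q,1/|S|)\le I(l;l')\le I(l;Y)\le\tfrac12\max_l\|u_l\|^2\le2^j/32.$$

Since $|S|\ge\max(4,2^{2^j})$, we have $\mathrm{kl}(1/2,1/|S|)\ge0.1\log|S|>2^j/32$. Hence $q<1/2$.

*Step 2: one operator at a time.* We claim that for every operator $M$ on $\mathcal H$ with $\|M\|_{\rm HS}\le1$, some $S$ as above satisfies

$$\mathbb E\langle\theta_S,M\theta_S\rangle\le C_1R\eta_j.\tag{3}$$

Take an orthonormal basis $(\varphi_i)$ of $\mathcal H$. Set $v_z=\sum_i\varphi_i(z)M^*\varphi_i$ and $\kappa(z)=(1+\|v_z\|^2)^{1/2}$, so that $P\kappa^2\le2$. For any $S$, the function $w=M\theta_S$ has values $w(z)=\langle\theta_S,v_z\rangle$. By (A1),

$$\mathbb E\|w\|^2\le16,\qquad\mathbb E\,w(z)^4\le256\,\kappa(z)^4.\tag{4}$$

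Let $C_2\ge1$ be a large universal constant, and let $C_1=\max(14,4e^{C_2/24})$. By (4), the left side of (3) is at most $4R$. This proves the claim when $2^j\le C_2d$.

Suppose now that $2^j>C_2d$. Let $U=R\eta_j^{-2}\kappa$, and let $\tilde u_l$ be $u_l$ clipped pointwise to $[-U,U]$. Subtracting a fixed function, scaling and clipping do not increase the pseudo-dimension. By (F1), the $\tilde u_l$ are covered by at most

$$(C/\eta_j^3)^{2d}=C^{2d}e^{2^j/4}\le\sqrt m$$

balls of radius $R\eta_j/2$. Hence there is a set $S$ with $|S|\ge\sqrt m\ge4$ on which $\|\tilde u_l-\tilde u_{l'}\|\le R\eta_j$. For this $S$, (4) gives $\mathbb E\langle\tilde u_l-\tilde u_{l'},w\rangle\le4R\eta_j$.

The part removed by clipping satisfies $|u_l-\tilde u_l|\le|u_l|^{3/2}U^{-1/2}$. Hölder's inequality and (4) give

$$\mathbb E\int|u_l-\tilde u_l|\,|w|\,dP\le\big(\mathbb E\|u_l\|^2\big)^{3/4}\Big(\int\frac{256\kappa^4}{U^2}\,dP\Big)^{1/4}\le5R\eta_j.$$

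The same holds for $l'$. The three contributions sum to at most $14R\eta_j$, which proves (3).

*Step 3: all operators at once.* The left side of (3) is linear in $M$, the operators form a compact convex set, and there are finitely many sets $S$. By the minimax theorem, one distribution over $S$ satisfies (3) on average for every $M$. The corresponding mixture of pairs satisfies (A3) and keeps the properties from Step 1. ∎

### 2.2. Combining the Scales

**Lemma 3.** *For $\mathcal T$ as in Section 2.1, there is a symmetric random $\Theta\in\mathcal H$ such that, almost surely,*

$$\max_{g\in\mathcal T}|\langle\Theta,g\rangle|\ge\gamma_2(\mathcal T),\qquad\|\Theta\|_\infty\le C\sqrt{\log|\mathcal T|}/\rho.$$

*Moreover, if $\Theta'$ is an independent copy, then $|\langle\Theta,\Theta'\rangle|_p\le Cp\sqrt d$ for all $p\ge2$.*

*Proof.* Let $J\ge0$ be the largest integer with $2^J\le\log_2|\mathcal T|$. Define

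$$\Phi_j(A)=\sup\ \mathbb E\sum_{i=j}^J\langle\theta_i,g\rangle.$$

The supremum is over all joint laws in which $g\in A$ and each $\theta_i$ is $i$-admissible. Empty sums are zero. Since $0$ is admissible, $\Phi_j(A)$ is nonnegative and nonincreasing in $j$. It is also nondecreasing in $A$.

We check the hypothesis of (F4). For $j>J$ there is no packing. For $j\le J$, take $(l,l')$ and $\theta_j$ from Lemma 2. Given the pair, draw $(g,\theta_{j+1},\dots,\theta_J)$ from a law that nearly attains $\Phi_{j+1}(A_l)$. Each $\theta_i$ is admissible, being a mixture. The distance $D=\|g_l-g_{l'}\|$ is either $0$ or at least $a$. By exchangeability, $\mathbb E\langle\theta_j,g_l\rangle=t\,\mathbb ED^2/2$, so

$$\mathbb E\langle\theta_j,g\rangle\ge t\,\mathbb E[D^2/2-Da/8]\ge3ta^2/16=c\,a2^{j/2}.$$

This is the required inequality.

If $g$ has the largest norm in $\mathcal T$, the constant $g/\|g\|$ is $0$-admissible. Thus $\Phi_0(\mathcal T)\ge\frac12\operatorname{diam}\mathcal T$, and (F4) gives $\Phi_0(\mathcal T)\ge c\gamma_2(\mathcal T)$. We may therefore fix admissible $\theta_0,\dots,\theta_J$ whose sum $\Theta_0$ satisfies

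$$\mathbb EW\ge\beta:=c\gamma_2(\mathcal T),\qquad\text{where }W=\max_{g\in\mathcal T}|\langle\Theta_0,g\rangle|.$$

By (A2), $\|\Theta_0\|_\infty\le C\sqrt{\log|\mathcal T|}/\rho$.

Let primes denote an independent copy. Then $\langle\Theta_0,\Theta_0'\rangle=\sum_j\xi_j$, where

$$\xi_j=\Big\langle\theta_j,\sum_{i\le j}\theta_i'\Big\rangle+\Big\langle\sum_{i<j}\theta_i,\theta_j'\Big\rangle.$$

Both partial sums have norm at most $4\cdot2^{j/2}$, so (A1) gives $|\xi_j|_p\le16\sqrt p\,2^{j/2}$. With $\Sigma_j=\mathbb E\,\theta_j\otimes\theta_j$, (A3) gives

$$\mathbb E\langle\theta_j,\theta_i'\rangle^2=\operatorname{tr}(\Sigma_j\Sigma_i)\le C2^{(i+j)/2}\eta_j.$$

Hence $|\xi_j|_2\le C2^{j/2}\eta_j^{1/2}$. The Cauchy–Schwarz inequality gives $|\xi_j|_p^p\le|\xi_j|_2\,|\xi_j|_{2p-2}^{p-1}$, and so

$$|\langle\Theta_0,\Theta_0'\rangle|_p\le C\sqrt p\sum_{j\ge0}2^{j/2}\exp\Big(-\frac{2^j}{48dp}\Big)\le Cp\sqrt d.\tag{5}$$

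Finally, some $\lambda\ge1$ has $\mathbb P[W\ge\lambda\beta/2]\ge1/(4\lambda^2)$, since otherwise $\mathbb EW\le5\beta/8$. To obtain $\Theta$, condition $\Theta_0$ on this event, multiply it by $2\gamma_2(\mathcal T)/(\lambda\beta)=C/\lambda$, and attach an independent random sign. The bound (5) grows by a factor of at most $C\lambda^{-2}(16\lambda^4)^{1/p}$, which is bounded for $p\ge2$. ∎

*Proof of Theorem 1.* We may assume that $\gamma^2/\tau^2$ exceeds a large constant times $H/\epsilon$. Apply Lemma 3 to $\mathcal T(\mathcal G)$, which has separation $\sqrt\epsilon$ and pseudo-dimension at most $d+1$. The function $h=5\tau\Theta/\gamma$ is centered and, by our assumption, $\|h\|_\infty\le1$. Hence $dQ=(1+h)\,dP$ defines a random distribution $Q\le2P$, with $Qg-Pg=\langle h,\bar g\rangle$.

By symmetry, with probability at least $1/2$ some $g\in\mathcal G$ has $Qg-Pg\ge5\tau$. The test therefore accepts the mixture $\mathbb EQ^m$ with probability at most $0.6$. The mixture is at total variation distance at least $0.2$ from $P^m$, so $\chi^2(\mathbb EQ^m,P^m)\ge0.16$. On the other hand, with $s=25m\tau^2/\gamma^2$,

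$$\chi^2(\mathbb EQ^m,P^m)=\mathbb E(1+\langle h,h'\rangle)^m-1\le\mathbb Ee^{s\langle\Theta,\Theta'\rangle}-1\le\sum_{p\ge2}(Cs\sqrt d)^p.$$

Thus $s\sqrt d\ge c$, which is the claim. ∎

## 3. Stopping Rules

A stopping rule observes samples one at a time and, at a time $T$ of its choice, returns estimates $(\hat\mu_f)_{f\in\mathcal F}$. It may be randomized. Its answer is correct if $|\hat\mu_f-Pf|\le\epsilon$ for all $f$. It is an *$(\epsilon,\delta)$-stopping rule* if, under every distribution, it stops with a wrong answer with probability at most $\delta$. Our benchmark is

$$N^*(P)=\inf\ \mathbb E_PT,$$

with the infimum over all $(\epsilon,\delta)$-stopping rules. A competing rule may have $P$ built into it, provided that it remains correct when this guess is false.

Narayanan et al. (2024) attain $O(N^*(P))$ for one bounded mean. For histograms and distribution functions, in a setting where each sample may itself be a distribution, they lose a factor $\log\frac1\epsilon\log\log\frac1\epsilon$ at fixed $\delta$. For general classes, Koltchinskii et al. (2000) stop by monitoring Rademacher averages. Their benchmark is the time at which the sample averages become accurate, which can be much larger than $N^*(P)$.

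### 3.1. EBVerify

Algorithm 1 proposes an answer from one sample and checks it on another. Like $\mathcal{AA}$, it uses a pilot estimate of the variance, and like the EBGStop rule of Mnih et al., it follows a geometric schedule. Primes refer to the second sample. The algorithm does not need to know $d$.

**Algorithm 1** EBVerify

```
Draw n_0 = 2⌈L/ε⌉ samples
V ← supremum over f of the empirical variance of f
for k = 1, 2, ... do
  n ← 2^k ⌈(V + ε)L/ε²⌉
  Draw two fresh samples of size n
  if |P_n f − P'_n f| + c'_n(f, L + k) ≤ ε for all f then
    return (P_n f) for f in F
end for
```

No union bound over $\mathcal F$ is needed, by the intersection–union principle (Berger, 1982). Condition on all data before the second sample of round $k$. If the proposal is wrong, fix one $f$ with $|P_nf-Pf|>\epsilon$. The check can pass only if (1) fails for this $f$. The error probability is therefore at most $\sum_k3e^{-L-k}\le\delta$.

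### 3.2. Analysis of EBVerify

**Theorem 2** (Stopping)**.** *For every distribution $P$, EBVerify satisfies*

$$\mathbb E_PT\le C\sqrt d\,N^*(P)+C\,\frac{H+L}{\epsilon}.$$

*Proof.* Let $\gamma$ and $\sigma$ refer to $\mathcal G=\mathcal F$. We first show that

$$\mathbb E_PT\le C\Big(\frac{\gamma^2+\sigma^2L}{\epsilon^2}+\frac{H+L}{\epsilon}\Big).\tag{6}$$

Condition on $V$, and put $u=(\sigma^2+\epsilon)/(V+\epsilon)$. By Lemma 1, round $k$ stops with probability at least $3/4$ if (2) holds with $\tau=\epsilon$ and $x=L+k$. As $L+k\le2L\cdot2^{k/2}$, it suffices that $n\ge C(\gamma^2/\epsilon^2+H/\epsilon)$ and $2^k\ge Cu^2$. The rounds use fresh data and double in size, so

$$\mathbb E[T\mid V]\le C\Big(\frac{\gamma^2}{\epsilon^2}+\frac H\epsilon+\frac{\big(V+\epsilon+u(\sigma^2+\epsilon)\big)L}{\epsilon^2}\Big).$$

Integrating the tail in Lemma 1 gives $\mathbb EV\le\sigma^2+Cb(n_0,1)$. Since $n_0\ge L/\epsilon$, the inequality $2xy\le x^2+y^2$ shows that $L\,\mathbb EV/\epsilon^2$ is bounded by the right side of (6).

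It remains to bound $\mathbb Eu$, and we may assume $\sigma>0$. Fix $f$ with variance at least $\sigma^2/2$. Then $2V$ is at least the average of the $n_0/2$ variables $\frac12(f(X_{2i-1})-f(X_{2i}))^2$. These are independent, lie in $[0,\frac12]$, and have mean $\operatorname{Var}f$. Chebyshev's inequality gives $\mathbb P[V<\sigma^2/8]\le4\epsilon/\sigma^2$. Outside this event $u\le8$, and always $u\le1+\sigma^2/\epsilon$. Thus $\mathbb Eu\le13$, proving (6).

Now consider any $(\epsilon,\delta)$-stopping rule with expected sample size $N<\infty$ under $P$, and put $\tau=\epsilon$. We claim that

$$\sigma^2L/\tau^2\le C(N+L/\epsilon).\tag{7}$$

This is clear if $\sigma^2<48\tau$. Otherwise we use the two-point argument of Dagum et al. Choose $g\in\mathcal G$ with $\|\bar g\|^2\ge\sigma^2/2$, and let

$$h=6\tau\bar g/\|\bar g\|^2,\qquad dQ_\pm=(1\pm h)\,dP.$$

Then $|h|\le1/2$ and $\mathrm{KL}(P,Q_\pm)\le\|h\|^2\le72\tau^2/\sigma^2$. Since $Q_+g-Q_-g=12\tau$, no answer is correct for both $Q_+$ and $Q_-$. For one of the two, the event that the rule returns an answer wrong for it has $P$-probability at least $1/2$. Under that distribution the event has probability at most $\delta$. Wald's identity and data processing give $72N\tau^2/\sigma^2\ge\mathrm{kl}(1/2,\delta)\ge cL$, proving (7).

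Next, run the rule for at most $20N$ samples, and accept if it returns an answer that is correct for $P$. This test meets the hypotheses of Theorem 1, so $\gamma^2/\epsilon^2\le C(\sqrt d\,N+H/\epsilon)$. Substitute this and (7) into (6), and take the infimum over rules. ∎

### 3.3. Optimality

**Theorem 3.** *Let $\mathcal F$ be any $\{0,1\}$-valued class that shatters $v\ge6$ points. Let $\delta=1/10$ and $\epsilon\le1/40$. For every $(\epsilon,\delta)$-stopping rule there is a distribution $P$ with*

$$\mathbb E_PT\ge cv/\epsilon^2\qquad\text{and}\qquad N^*(P)\le C\sqrt v/\epsilon^2.$$

*Proof.* Arrange shattered points in $k=\lfloor v/2\rfloor$ pairs $z_{i,\pm1}$, and let $\beta=20\epsilon$. For $\omega\in\{\pm1\}^k$, put $P_\omega(z_{i,y})=(1+\beta y\omega_i)/(2k)$. Choose $f_\omega\in\mathcal F$ with $f_\omega(z_{i,y})=\mathbf 1\{y=\omega_i\}$. Then $P_\omega(f_\omega-f_{\omega'})$ equals $\beta/k$ times the Hamming distance between $\omega$ and $\omega'$. Given correct estimates, the maximizer of $\hat\mu_{f_{\omega'}}$ is therefore within distance $k/10$ of $\omega$.

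Let $m=10\max_\omega\mathbb E_{P_\omega}T$. This approximate recovery succeeds within $m$ samples with probability at least $0.8$. Each $P_\omega$ has relative entropy at most $\beta^2$ with respect to the uniform law. A Hamming ball of radius $k/10$ contains at most a fraction $e^{-0.32k}$ of the cube. Fano's inequality gives $m\beta^2+\log2\ge0.256k$, so $m\ge cv/\epsilon^2$.

For the second bound, the answer $(P_\omega f)_f$ is correct for every $Q$ within total variation distance $\epsilon/2$ of $P_\omega$. Merge all points outside the support into one symbol. The identity test of Valiant and Valiant (2017) distinguishes $P_\omega$ from all more distant $Q$, with error at most $1/3$, using $C\sqrt v/\epsilon^2$ samples. In round $r=1,2,\dots$, repeat this test $Cr$ times, and return the answer if a majority accept. The error probability is at most $\sum_r2^{-r}/20$, and under $P_\omega$ the expected number of tests is bounded. ∎

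When $d$ is finite, this last rule can be made to stop on every distribution by running EBVerify at confidence $1/20$ on the same stream.

Theorems 2 and 3 determine the best factor for every binary class. If an additive term $\epsilon^{-3/2}$ is allowed, then as $\epsilon\to0$ the best factor has the order of the square root of the VC dimension. It is bounded if and only if the VC dimension is finite.

## 4. Racing Algorithms

We now regard each $f\in\mathcal F$ as the reward of an option, with gap $\Delta_f=\sup_{f'}Pf'-Pf$. A racing algorithm returns an option $\hat f$, and the answer is correct if $\Delta_{\hat f}\le\epsilon$. This is the goal of Maron and Moore (1993). We count data points, and any option may be evaluated on any point. Define $N^*_{\rm race}(P)$ like $N^*(P)$, with this notion of correctness. For a class of binary classifiers $h$ with rewards $\mathbf 1\{h(x)=y\}$, this is proper agnostic learning with an adaptive sample size.

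The race of Mnih et al. uses a union bound over options. Localized complexities (Koltchinskii, 2006) give distribution-dependent upper bounds for infinite classes. In the other direction, Mutreja and Shafer (2023) show that verifying a proposed classifier takes $\Omega(\sqrt v/\epsilon^2)$ samples on the worst distribution. Theorem 4 compares learning and verification on each distribution separately.

**Algorithm 2** EBVerifyRace

```
for k = 1, 2, ... do
  n ← 2^k,  x_k ← L + 2 log(k + 1)
  Draw two fresh samples of size n
  Choose f̂ with P_n f̂ ≥ sup_f P_n f − ε/8
  if P'_n(f − f̂) + c'_n(f − f̂, x_k) ≤ ε for all f then
    return f̂
end for
```

If $\Delta_{\hat f}>\epsilon$, some $f$ determined by the first sample has $P(f-\hat f)>\epsilon$. The check passes only if (1) fails for $f-\hat f$. Hence the error probability is at most $\sum_k3e^{-x_k}\le\delta$.

### 4.1. Analysis of Racing Algorithms

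Let $\ell=\log\log(16/\epsilon)$.

**Theorem 4** (Racing)**.** *For every distribution $P$, EBVerifyRace satisfies*

$$\mathbb E_PT\le C\Big(\sqrt d+\frac{\ell}{L}\Big)N^*_{\rm race}(P)+C\,\frac{H+L}{\epsilon}.$$

*Proof.* Fix $f_0$ with $\Delta_{f_0}\le\epsilon/8$. For $0\le i\le I=\lceil\log_2(1/\epsilon)\rceil$, let $\tau_i=2^i\epsilon$ and $\mathcal G_i=\{f-f_0:\Delta_f\le\tau_i\}$, with parameters $\gamma_i$ and $\sigma_i$. Put

$$A=\max_i\frac{\gamma_i^2}{\tau_i^2}+\frac H\epsilon,\qquad B=\max_i\frac{\sigma_i^2}{\tau_i^2}+\frac1\epsilon\le\frac2{\epsilon^2}.$$

Suppose that $2^k\ge C\big(A+B(L+\ell+\log(k+1))\big)$. Apply Lemma 1 to each $\mathcal G_i$ with $x=x_k+\log(I+1)$. With probability at least $3/4$, both samples of round $k$ satisfy

$$|(P_n-P)(f-f_0)|+c_n(f-f_0,x_k)\le(\epsilon+2\Delta_f)/32\quad\text{for all }f.$$

On this event $\Delta_{\hat f}\le\epsilon/4+(\epsilon+2\Delta_{\hat f})/32$, so $\Delta_{\hat f}\le0.3\epsilon$. Since $c_n'$ is subadditive in its first argument, the quantity checked for $f$ is at most

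$$\Delta_{\hat f}-\Delta_f+(\epsilon+\Delta_f+\Delta_{\hat f})/16<\epsilon,$$

and the algorithm stops.

The ratio $2^k/\log(k+1)$ is increasing and $B\le2/\epsilon^2$. Our condition on $k$ therefore holds whenever $2^k\ge C(A+B(L+\ell))$, with a larger $C$. Summing over the independent rounds,

$$\mathbb E_PT\le C\big(A+B(L+\ell)\big).\tag{8}$$

Now consider any correct racing algorithm with expected sample size $N<\infty$ under $P$. Fix $i$ and drop it from the notation. The proof of (7) applies to $\mathcal G$ once we check that no option is correct for both $Q_+$ and $Q_-$. Write $g=f_1-f_0$ for the function chosen there. For every $f$,

$$Q_+(f_1-f)+Q_-(f_0-f)\ge\langle h,g\rangle-2\tau=4\tau>2\epsilon,$$

as required. Thus (7) holds for every $i$, and

$$B\le C(N/L+1/\epsilon).\tag{9}$$

To bound $\gamma$, we turn the algorithm into a test. Run it for at most $20N$ samples. Reject unless it returns an option $\hat f$ that is correct for $P$, in which case $\hat g=\hat f-f_0\in\mathcal G$. Then draw $\lfloor20\sigma^2/\tau^2\rfloor+1$ further samples, and accept if the average of $\hat g$ on them is at most $P\hat g+\tau$. By the inequalities of Markov and Chebyshev, the test accepts $P$ with probability at least $1-0.05-0.1-0.05=0.8$.

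Let $Q\le2P$ satisfy $(Q-P)(f-f_0)\ge5\tau$ for some $f$ with $\Delta_f\le\tau$. If $\hat f$ is correct for $Q$, then

$$(Q-P)\hat g=(Q-P)(f-f_0)+Q(\hat f-f)+P(f-\hat f)\ge5\tau-\epsilon-\tau\ge3\tau.$$

Every member of $\mathcal G$ has variance at most $2\sigma^2$ under $Q$. The test therefore accepts $Q$ with probability at most $0.1+1/40$. Theorem 1 and (9) give

$$A\le C\big(\sqrt d\,(N+B)+H/\epsilon\big)\le C\big(\sqrt d\,N+H/\epsilon\big).$$

Substitute this and (9) into (8), use $\ell\le CH$, and take the infimum over algorithms. ∎

### 4.2. Optimality

**Theorem 5.** *Consider any class of binary classifiers that shatters $v\ge6$ inputs. Let $\delta=1/10$, and let $\epsilon$ be below a universal constant. For every correct racing algorithm:*

1. *some $P$ has $\mathbb E_PT\ge cv/\epsilon^2$ and $N^*_{\rm race}(P)\le C\sqrt v/\epsilon^2$;*
2. *some $P$ has $\mathbb E_PT\ge c\,\ell\max\{N^*_{\rm race}(P),\epsilon^{-3/2}\}$.*

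*The second statement needs only two distinct classifiers.*

*Proof.* For the first statement, repeat the proof of Theorem 3, with each pair consisting of a shattered input and its two labels. A correct classifier recovers $\omega$ to within distance $k/20$. The best classifier for $P_\omega$ is correct for every $Q$ within total variation distance $\epsilon/2$.

The second statement is a finite version of the iterated logarithm bound of Farrell (1964). We use the disjoint windows argument, as in Chen and Li (2015). Take an input $x$ on which two classifiers disagree. Let $P_\beta$ always produce $x$, with label $1$ having probability $(1+\beta)/2$.

Let $2\epsilon\le\beta\le\epsilon^{3/4}$, and fix a classifier that predicts $1$ at $x$. It can be wrong for $Q$ only if $Q$ puts mass above $\epsilon$ on other inputs, or if $Q(x,1)<1/2$. Either case is distinguished from $P_\beta$ with $C/\beta^2$ samples. Repeating this test as in Theorem 3 gives $N^*_{\rm race}(P_\beta)\le C/\beta^2$.

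Suppose that $\mathbb E_{P_\beta}T\le K/\beta^2$ throughout this range, where $K\ge1$. On $1/(50\beta^2)$ samples, $P_\beta$ and $P_{-\beta}$ are within total variation distance $0.2$, and they share no correct answer. Hence $P_\beta[T\le1/(50\beta^2)]\le0.4$. By Markov's inequality, the event

$$E_\beta=\{1/(50\beta^2)<T\le10K/\beta^2\}$$

has $P_\beta$-probability at least $1/2$. Since $\mathrm{KL}(P_\beta,P_0)\le\beta^2$, data processing gives $P_0[E_\beta]\ge e^{-20K}/4$.

These events are disjoint when the values of $\beta^2$ differ by factors of $500K$. Therefore

$$\log\big(1/(4\sqrt\epsilon)\big)\le4e^{20K}\log(500K),$$

so $K\ge c\ell$. Since $\beta^{-2}\ge\epsilon^{-3/2}$, the statement follows. ∎

The term $H/\epsilon$ in Theorem 4 cannot be removed in general. On realizable distributions, a known perfect classifier is verified with $O(L/\epsilon)$ samples. Yet for some classes, proper learning of realizable distributions takes $\Omega((d/\epsilon)\log(1/\epsilon))$ samples (Bousquet et al., 2020).

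## 5. Conclusions and Future Work

A rule that must remain correct gains at most a factor of order $\sqrt d$ from a perfect guess of the distribution, apart from the range term and, in racing, an iterated logarithm. Every class of classifiers has distributions on which this gain is realized. The rules that achieve these bounds use only the scalar empirical Bernstein inequality, with no union bound over options and no estimate of complexity.

Several questions are not settled here. Our lower bounds match at fixed $\delta$, and we have not determined the best factor jointly in $d$ and $\delta$. We do not know the smallest possible additive term for estimation. Finally, the rules optimize over $\mathcal F$, and our bounds concern data points only. It would be useful to attain them while also economizing on evaluations of individual options.
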